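# Credit Scoring from Dynamic Networks without Financial Segregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network-based credit scoring is studied for clients who may refuse ties in order to raise their scores. The network is rebuilt in every period by homophily with respect to the published scores, and two scenarios are solved. Firstly, if refusing a tie costs nothing, the Cramér–Rao bound has to be replaced by a one-sided bound that counts only ties to higher-rated clients. These ties carry exactly half of the Fisher information in the network. A recursive rule attains the new bound asymptotically, and under it no client gains from refusing a tie, at any date or on any sample path. Secondly, ties are given a value $\lambda$, and a sharp transition is found at an explicit value $\lambda_c$. In a large population, the least cumulative squared error over $T$ periods that is compatible with an intact network has order $T^{2/3}$ below $\lambda_c$ and order $\log T$ above it. Below $\lambda_c$ the optimal order is determined for every population size.

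## 1. Introduction

People tend to deal with others of similar creditworthiness, so a lender can learn about a client from the client's connections. Wei et al. (2016) analyzed this practice in a static model. Li, Wang, Djehiche and Hu (2019) made it dynamic: the lender publishes scores, the clients form a network in response, and the network is used to correct the scores. They compared the precision of the resulting estimator with the Cramér–Rao lower bound.

Both papers point to the same danger. Wei et al. find that clients who care about their scores may form fewer ties, with more similar partners. The estimator of Li et al. is a weighted average of the scores of a client and its neighbors, so it rewards dropping a low-rated neighbor. Their discussion names financial segregation as a risk, but their model does not allow ties to be refused. This leaves a basic question. Can a lender score from a network without giving clients a reason to break it up, and how precise can such scores be?

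Several related problems have been studied. Frankel and Kartik (2022), Ball (2025) and Lam (2027) design one-shot scores from signals that can be inflated. Hart, Kremer and Perry (2017) treat evidence that can be withheld but not forged. Gao (2022) shows that a sender with a large data set deletes observations to imitate a better state, in a limit without sampling noise. Güçlü, Bose and Başar (2026) find the minimax regret for learning the type of one agent with a budget for additive manipulation. However, these works give no efficiency bound under deletion. They also lack the feedback of the network model, in which each published score is both an estimate of one client and the instrument by which the others are measured.

Two scenarios are treated here. In the first, ties can be refused at no cost. Let $I_i^+$ be the Fisher information per period in the ties from client $i$ to better clients. The optimal mean squared error after $t$ periods is shown to be $(1+o(1))/(tI_i^+)$ in the local minimax sense (Theorems 3.2 and 4.3). The lower bound includes equilibria in which ties are refused, and it is attained by a rule under which refusing never helps (Theorem 4.1). Hence tolerating segregation buys no precision.

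In the second scenario ties have a value $\lambda$, and the $N$ true scores are uniform on $[0,M]$. Let $R^*$ be the least expected squared error, summed over clients and $T$ periods, among rules that keep the network intact. With $f$ the connection probability, put

$$
\lambda_c=\frac{M}{f(0)-f(M)},\qquad 
\rho(N,T)=\begin{cases}T^{2/3},&T\le N^{3/2},\\ (NT)^{2/5},&N^{3/2}\le T\le N^4,\\ T^{1/2},&T\ge N^4.\end{cases}
$$

Theorems 4.4, 5.1 and 5.2 show that, for large $T$,

$$
R^*\asymp\begin{cases}\rho(N,T)&\text{if }\lambda<\lambda_c,\text{ for every }N\ge2,\\ \log T&\text{if }\lambda>\lambda_c,\text{ for }N\ge T^a,\end{cases}
$$

where $a$ is a constant depending on $\lambda$ and the model.

The proofs draw on several known ideas. The lower bounds combine imitation by deletion, as in Gao (2022), with the van Trees argument (Gill and Levit, 1995). Projections of a score on a cone also occur in non-strategic efficiency theory (van der Vaart, 1989). Bounding information by regret is familiar from dynamic pricing (Keskin and Zeevi, 2014). Preventing agents from influencing their own evaluators is the principle of impartial selection (Alon et al., 2011), and the clipped weights of Section 5 follow Huber (1964).

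Section 2 sets up the model and Section 3 proves the information bound. Section 4 constructs and analyzes the recursive rule. Section 5 establishes the transition, and Section 6 concludes.

## 2. Mathematical model of strategic credit scoring

### 2.1. Network modeling

There are $N\ge2$ clients with true scores $x_i\in[0,M]$. The true scores are constant, as in Section 4.3.2 of Li et al. (2019). The lender holds independent estimates $\xi_i\sim\mathcal N(x_i,P_0)$, $P_0>0$, based on individual attributes. At dates $t=0,\dots,T$ it publishes scores $y_i(t)$ in a fixed compact interval $Y\supseteq[-1,M+1]$.

For $t<T$ and $j\ne i$, client $i$ is *offered* a directed tie to $j$ if

$$
g_{ij}(t):=\mathbf 1\{U_{ij}(t)\le f(y_j(t)-x_i)\}
$$

equals one. The $U_{ij}(t)$ are independent and uniform on $[0,1]$.

**Assumption 1.** The function $f:\mathbb R\to(0,1)$ is even and $C^3$, with $f''(0)<0$ and $f'(d)<0$ for $d>0$.

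The kernel of Li et al. is $f(d)=\nu e^{-d^2/2}$, which is covered for every meeting probability $\nu<1$.

Client $i$ *keeps* ties $h_{ij}(t)\in\{0,1\}$ with $h_{ij}(t)\le g_{ij}(t)$, and the lender observes only $h$. A *rule* determines $y(t)$, possibly at random, from $\xi$ and $h(0),\dots,h(t-1)$. It may depend on $N$ and $T$. A client's *strategy* may use its own true score, its present and past offers, the published scores, the lender's past observations and private randomization. It cannot use the true scores or refused ties of others. A client is *sincere* if it keeps every offer. Rules and strategies are measurable.

Write $r_+=\max(r,0)$, and define

$$
v=f(1-f),\qquad w=-f'/v,\qquad J=vw^2,\qquad J_+=vw_+^2 .
$$

These functions are Lipschitz on bounded sets. On bounded subsets of $[0,\infty)$ we have $-f'(d)\asymp w(d)\asymp d$, and $w(d)/d$ is Lipschitz. Let

$$
I_i(x)=\sum_{j\ne i}J(x_j-x_i),\qquad I_i^+(x)=\sum_{j\ne i}J_+(x_j-x_i).
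$$

When the other scores are published correctly, $I_i$ is the Fisher information about $x_i$ in one period of offers, counting both present and absent ties. The part due to better clients is $I_i^+$. Since $J$ is even and $J(0)=0$,

$$
\sum_iI_i^+(x)=\tfrac12\sum_iI_i(x)\quad\text{for every }x. \tag{1}
$$

### 2.2. Problem formulation

1. **Ties without value.** A client wants a high score at some date. A rule is *tie-safe* if, for all $x$, $i$ and $t$, sincerity maximizes $\mathbb E y_i(t)$ when the other clients are sincere. The problem is to find the best precision for each client.

2. **Valuable ties.** Let $D_i$ be the number of ties that client $i$ refuses. Its payoff is
$$
\bar y_i-\frac{\lambda D_i}{NT},\qquad \bar y_i=\frac1T\sum_{t=1}^Ty_i(t),\qquad\lambda\ge0. \tag{2}
$$
Strategies form an *ex post equilibrium* if they are mutual best responses for every $x$. A rule is *segregation-free* if sincerity is such an equilibrium. For independent uniform $x_i$, put
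$$
L=\sum_{t=1}^T\sum_{i=1}^N(y_i(t)-x_i)^2,\qquad R=\mathbb EL .
$$
The problem is to find the infimum $R^*$ of $R$ over segregation-free rules.

A tie-safe rule is segregation-free for every $\lambda$. Positive constants $c,C$ may change from line to line and depend only on $f,M,Y,P_0,\lambda$.

## 3. A one-sided information bound

A slightly better client has more upward ties and fewer downward ties. The second difference can be imitated by refusing ties, and the first cannot. The next theorem turns this observation into an inequality.

Fix a client $i$, a rule, strategies, and a distribution $\mu$ for the other true scores. Write $\mathbb E_\theta$ for expectation when $x_i=\theta$ and $x_{-i}\sim\mu$. Define

$$
\mathcal I(\theta)=\frac1{P_0}+\mathbb E_\theta\sum_{s=0}^{T-1}\sum_{j\ne i}J_+(y_j(s)-\theta),\qquad
\Lambda(\theta)=\frac{\lambda}{NT}\,\mathbb E_\theta\sum_{s=0}^{T-1}\sum_{j\ne i}\big(f'(y_j(s)-\theta)\big)_+ .
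$$

For $\Theta=[\theta_0,\theta_0+\ell]\subseteq[0,M]$, let $q$ be the density $(2/\ell)\sin^2(\pi(\theta-\theta_0)/\ell)$ on $\Theta$, extended by zero.

**Theorem 3.1.** *Let $\bar y_i$ in (2) be any fixed weighted average of $y_i(1),\dots,y_i(T)$. Suppose that, for every $\theta\in[0,M]$, the strategy of client $i$ maximizes the $\mathbb E_\theta$-expectation of (2) and $\lambda D_i=0$ almost surely. Then*

$$
1-\int q\Lambda\le\Big(\int q\,\mathbb E_\theta(\bar y_i-\theta)^2\,d\theta\Big)^{1/2}\Big(\int q\,\mathcal I+\frac{4\pi^2}{\ell^2}\Big)^{1/2}. \tag{3}
$$

When $\lambda=0$, the client may refuse any number of ties.

*Proof.* The payoff of type $\theta$ is $m(\theta)=\mathbb E_\theta\bar y_i$. Let $0<\epsilon\le\theta$ and write $d=y_j(s)-\theta$. Type $\theta-\epsilon$ is offered the tie to $j$ with probability $f(d+\epsilon)$. Let it retain each offer with probability $\min\{1,f(d)/f(d+\epsilon)\}$, and then apply the strategy of type $\theta$ to the retained offers.

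Consider the record consisting of $x_{-i}$, $\xi$, the random seeds of the rule and strategies, and all offers. Let $\mathbb P$ be its law for type $\theta$. Let $\mathbb Q$ be its law under the deviation, with the offers of $i$ replaced by the retained offers. In both cases the published scores are the same function of the record.

The two laws differ only in the mean of $\xi_i$ and in the conditional probability of $g_{ij}(s)=1$, which falls from $f(d)$ to $\min\{f(d),f(d+\epsilon)\}$. Hence

$$
\frac{d\mathbb Q}{d\mathbb P}=e^{-\epsilon(\xi_i-\theta)/P_0-\epsilon^2/(2P_0)}\prod_{s,j}\Big(1-\frac{(f(d)-f(d+\epsilon))_+}{v(d)}\,[g_{ij}(s)-f(d)]\Big).
$$

This equals $1-\epsilon\mathcal S+O(\epsilon^2)$ in $L^1(\mathbb P)$, where

$$
\mathcal S=\frac{\xi_i-\theta}{P_0}+\sum_{s,j}w_+(d)[g_{ij}(s)-f(d)].
$$

The remainder is uniform in $\theta$, with $N$ and $T$ held fixed. The terms of $\mathcal S$ are centered and orthogonal, so $\mathbb E_\theta\mathcal S^2=\mathcal I(\theta)$.

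The expected cost of the discarded offers is

$$
\frac{\lambda}{NT}\mathbb E_{\mathbb Q}\sum_{s,j}(f(d+\epsilon)-f(d))_+=\epsilon\Lambda(\theta)+O(\epsilon^2).
$$

The imitated strategy adds no cost, because $\mathbb Q\ll\mathbb P$. Let $\sigma(\theta)^2$ be the variance of $\bar y_i$ under $\mathbb P$. Since the deviation is not profitable,

$$
\frac{m(\theta)-m(\theta-\epsilon)}{\epsilon}\le\mathbb E_\theta[\bar y_i\mathcal S]+\Lambda(\theta)+O(\epsilon)\le\sigma(\theta)\sqrt{\mathcal I(\theta)}+\Lambda(\theta)+O(\epsilon).
$$

Extend $m$ by a constant to the left of zero and integrate against $q$. The range $\theta<\epsilon$ has $q$-mass $O(\epsilon^3)$ and is negligible. As $\epsilon\to0$, the left side tends to $-\int q'm=1-\int q'b$, where $b(\theta)=m(\theta)-\theta$. Thus

$$
1-\int q\Lambda\le\int q'b+\int q\sigma\sqrt{\mathcal I}.
$$

The Cauchy–Schwarz inequality and $\int q'^2/q=4\pi^2/\ell^2$ give (3). ∎

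**Theorem 3.2.** *Fix $\gamma>0$. Consider any sequence of instances with $t\to\infty$ and $I_i^+(x)\ge\gamma N$. Hold $x_{-i}$ fixed within each instance, and take intervals $\Theta\ni x_i$ with $\ell\to0$ and $Nt\ell^2\to\infty$. Suppose that client $i$ maximizes $\mathbb E_\theta y_i(t)$ for every $\theta$, and that the other scores are consistent on average:*

$$
\sup_{\theta\in\Theta}\mathbb E_\theta\sum_{s<t}\sum_{j\ne i}(y_j(s)-x_j)^2=o(Nt). \tag{4}
$$

*Then*

$$
\sup_{\theta\in\Theta}\mathbb E_\theta(y_i(t)-\theta)^2\ge\frac{1-o(1)}{tI_i^+(x)} .
$$

*Proof.* Apply Theorem 3.1 with horizon $t$, $\lambda=0$, $\bar y_i=y_i(t)$ and $\mu$ a point mass. Since $J_+$ is Lipschitz, (4) gives $\mathcal I(\theta)=tI_i^+(x)+o(Nt)$ uniformly on $\Theta$. Also $\ell^{-2}=o(Nt)$. ∎

## 4. Recursive scoring based on upward ties

### 4.1. Dynamic scoring framework

Theorem 3.2 suggests using only upward ties. This alone does not remove the incentive to refuse. By lowering its own score, a client changes which ties count as upward, and it disturbs the scores against which it will later be measured. The rule below therefore confines each score to a short interval and measures each client only against clients whose intervals lie entirely higher.

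Put

$$
\tau=\Big\lceil\frac{\max\{(NT)^{2/5},T^{1/2}\}}{N}\Big\rceil,\quad B=\tau(N-1),\quad\delta=B^{-1/2},\quad\phi(\theta)=\sqrt{(M-\theta)/\delta}\quad(\theta\le M).
$$

Then $\tau\le T$ and

$$
B\ge\tfrac12\max\{N,(NT)^{2/5},T^{1/2}\}. \tag{5}
$$

**Algorithm 1.**

1. **Calibration.** For $t<\tau$, publish $y_i(t)=M+1$ for every client. Let $z_i\in[0,M]$ be the point at which $f(M+1-z_i)$ is closest to $B^{-1}\sum_{s<\tau}\sum_{j\ne i}h_{ij}(s)$.

2. **Intervals.** Set $W_i=\{\theta\in[0,M]:|\phi(\theta)-\phi(z_i)|\le1\}$. Define $b_i<\min W_i$ by $\phi(b_i)=\phi(z_i)+3$.

3. **Publishing.** For $t\ge\tau$, form
$$
S_i(t,\theta)=B(z_i-\theta)+\sum_{s=\tau}^{t-1}\sum_{j\ne i}w_+(b_j-\theta)\,[h_{ij}(s)-f(y_j(s)-\theta)].
$$
Publish the largest $\theta\in W_i$ with $S_i(t,\theta)\ge0$. If there is none, publish $\min W_i$.

If $\theta\in W_i$ and $b_j>\theta$, then $\phi(z_j)<\phi(z_i)-2$. Consequently,

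$$
\theta\in W_i,\ b_j>\theta\quad\Longrightarrow\quad z_j>z_i\ \text{ and }\ \min W_j\ge\max W_i. \tag{6}
$$

**Theorem 4.1.** *Fix $x$ and the variables $U$. Let a nonempty set $\mathcal C$ of clients refuse arbitrary ties while the others are sincere. Let $i\in\mathcal C$ have the largest $z_i$ in the run where everyone is sincere. Then the refusals do not raise $y_i(t)$ at any date. In particular, Algorithm 1 is tie-safe.*

*Proof.* Primes denote the run with refusals. The calibration offers are the same in both runs. Hence $z_j'\le z_j$ and $b_j'\le b_j$, with equality outside $\mathcal C$.

The set $A=\{j:z_j>z_i\}$ is disjoint from $\mathcal C$ and equals $\{j:z_j'>z_i\}$. By (6), the scores in $A$ depend, after calibration, only on scores and ties within $A$. By induction on the date they agree in the two runs. So do the offers from $i$ to $A$.

Let $t\ge\tau$ and $\theta=y_i'(t)$. If $\theta\le\min W_i$, there is nothing to prove. Otherwise $\theta\in W_i$ and $\theta>\min W_i'$, since both endpoints of $W_i$ are nondecreasing in $z_i$. Thus $S_i'(t,\theta)\ge0$. By (6) and $b_j'\le b_j$, only members of $A$ have positive weight at this $\theta$ in either run. For them $h_{ij}'\le h_{ij}$. Therefore $S_i(t,\theta)\ge S_i'(t,\theta)\ge0$, and $y_i(t)\ge\theta$. ∎

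### 4.2. Performance analysis

All clients are sincere in this subsection.

#### 4.2.1. Estimation error and precision

The derivative of $z\mapsto f(M+1-z)$ is bounded below by a positive constant on $[0,M]$. Hoeffding's inequality therefore gives

$$
\Pr(|z_i-x_i|\ge r\mid x)\le2e^{-cr^2/\delta^2}. \tag{7}
$$

Let $\mathcal F_i$ be generated by $x$, the variables $U$ of the calibration periods, and all $U_{jk}(s)$ with $j\ne i$. For $t\ge\tau$ write

$$
n=t-\tau,\qquad u=M-x_i,\qquad V(\theta)=B+n\sum_{j\ne i}(b_j-\theta)_+^2,\qquad V_*=V(\max W_i).
$$

**Lemma 4.2.** *For $t\ge\tau$,*

$$
\mathbb E\big[(y_i(t)-x_i)^2\mathbf 1\{x_i\notin W_i\}\mid x\big]\le C\delta^2e^{-cu/\delta}. \tag{8}
$$

*On the event $x_i\in W_i$,*

$$
\mathbb E\big[(y_i(t)-x_i)^2\mid\mathcal F_i\big]\le C\,\frac{1+B(z_i-x_i)^2}{V_*}. \tag{9}
$$

*In particular, $\mathbb E[(y_i(t)-x_i)^2\mid x]\le C/B$.*

*Proof.* Put $\alpha=\phi(x_i)$ and $\zeta=\phi(z_i)$. If $x_i\notin W_i$, then $|\alpha-\zeta|>1$, so

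$$
|z_i-x_i|=\delta|\alpha^2-\zeta^2|\ge\delta(\alpha+\zeta)\ge\max\{\delta,\sqrt{u\delta}\}.
$$

Every point of $W_i$ is within $(2\zeta+1)\delta\le3|z_i-x_i|$ of $z_i$. The error is thus at most $4|z_i-x_i|$, and (7) gives (8).

Now let $x_i\in W_i$ and $A=\{j:z_j>z_i\}$. By (6), the scores of clients in $A$ are $\mathcal F_i$-measurable. Given $\mathcal F_i$, the variables

$$
e_j=\sum_{s=\tau}^{t-1}[g_{ij}(s)-f(y_j(s)-x_i)],\qquad j\in A,
$$

are therefore independent and centered, with variances at most $n$. For $\theta\in W_i$,

$$
S_i(t,\theta)=B(z_i-x_i)+Z(\theta)-(\theta-x_i)H(\theta),
$$

where $Z(\theta)=\sum_{j\in A}w_+(b_j-\theta)e_j$ and

$$
H(\theta)=B-\sum_{s=\tau}^{t-1}\sum_{j\ne i}w_+(b_j-\theta)\int_0^1f'\big(y_j(s)-x_i-r(\theta-x_i)\big)\,dr .
$$

In each nonzero term we have $y_j(s)\ge x_i$ by (6), and $y_j(s)\ge b_j>\theta$. The integral is then at most $-c(b_j-\theta)$. Hence $H\ge cV$ on $W_i$.

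If $y_i(t)>x_i$, then $S_i(t,y_i(t))\ge0$. If $y_i(t)<x_i$, then $S_i(t,y_i(t))\le0$ by continuity. In both cases

$$
|y_i(t)-x_i|\le\sup_{\theta\in W_i}\frac{B|z_i-x_i|+|Z(\theta)|}{H(\theta)}. \tag{10}
$$

To control $Z$, fix an $\mathcal F_i$-measurable $\theta_1\in W_i$ and list the positive numbers $d_j=b_j-\theta_1$ in decreasing order. For $r\ge0$,

$$
\frac{w_+(d-r)}{d}=\Big(1-\frac rd\Big)_+\tilde w\big((d-r)_+\big),\qquad\tilde w(d)=\frac{w(d)}d .
$$

As a function of $d$, this is a bounded monotone function times a bounded Lipschitz function. Its size and total variation are thus bounded uniformly in $r$. Summation by parts gives $|Z(\theta)|\le C\max_k|\sum_{j\le k}d_je_j|$ for all $\theta\ge\theta_1$. By Doob's inequality,

$$
\mathbb E\Big[\sup_{\theta\in W_i,\ \theta\ge\theta_1}Z(\theta)^2\,\Big|\,\mathcal F_i\Big]\le CV(\theta_1).
$$

The function $V$ is continuous and nonincreasing. Apply the last bound on each interval $\{2^kV_*\le V<2^{k+1}V_*\}$ and sum over $k\ge0$. This gives $\mathbb E[\sup_{W_i}Z^2/V^2\mid\mathcal F_i]\le C/V_*$. Since $B\le V_*$, (10) yields (9). The final assertion follows from (7)–(9). ∎

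**Theorem 4.3.** *Fix $\gamma>0$. Along any sequence of instances with $t\le T$, $t/\tau\to\infty$ and $I_i^+(x)\ge\gamma N$, Algorithm 1 satisfies (4) and*

$$
\mathbb E[(y_i(t)-x_i)^2\mid x]\le\frac{1+o(1)}{tI_i^+(x)} .
$$

*Hence the bound of Theorem 3.2 is attained, whether $N$ is fixed or grows.*

*Proof.* By (5), $\delta\to0$ and $NT\le8\delta^{-6}$. Also $n\sim t$ and $B=o(nN)$. By Lemma 4.2, the left side of (4) is at most $CN\tau+CNt/B=o(Nt)$.

Let $\mathcal E\in\mathcal F_i$ be the event that $x_i\in W_i$ and $|z_j-x_j|\le\sqrt\delta$ for all $j$. Since $I_i^+\le CNu^2$, the distance $u$ is bounded away from zero. By (7) and (8), the complement of $\mathcal E$ contributes $o(1/(NT))$ to the mean squared error.

On $\mathcal E$, the point $b_j$ and all points of $W_j$ are within $C\sqrt\delta$ of $x_j$, for every $j$. Since $-w_+f'=vw_+^2=J_+$, Lipschitz continuity gives, uniformly on $W_i$,

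$$
H(\theta)=B+nI_i^++O(nN\sqrt\delta),\qquad\mathbb E[Z(x_i)^2\mid\mathcal F_i]=nI_i^++O(nN\sqrt\delta).
$$

Moreover, $\sup_{W_i}|Z-Z(x_i)|\le\int_{W_i}|Z'|$. By Minkowski's inequality, this has conditional $L^2$ norm at most $C\sqrt{\delta nN}$. Finally, $B(z_i-x_i)$ has $L^2$ norm at most $C\sqrt B$. Both norms are $o(\sqrt{nN})$, so (10) proves the bound.

The bound holds along every such sequence, and $I_i^+$ varies by $O(N\ell)$ over $\Theta$. It is therefore uniform over the intervals of Theorem 3.2. ∎

**Remark 1.** Take $f(d)=\nu e^{-d^2/2}$, uniform true scores and $N\to\infty$. Then $I_i/I_i^+$ tends to $1+\int_0^{x_i}J\big/\int_0^{M-x_i}J$, where $J=d^2f/(1-f)$. The share of $\int_0^\infty J$ lying beyond $3$ is at most $\Pr(\chi_3^2>9)<0.03$. For the middle class $x_i\in[3,M-3]$ of Li et al., the optimal error is thus between $1.97$ and $2.04$ times the classical bound $1/(tI_i)$.

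#### 4.2.2. Uniformly distributed scores

**Theorem 4.4.** *For independent uniform true scores, Algorithm 1 has $R\le C\rho(N,T)$ for all $N\ge2$ and $T\ge1$.*

*Proof.* Let $n\ge1$. Condition on $x_i=M-u$ with $u\ge C_0\delta$, where $C_0$ is a large constant, and let $G=\{j\ne i:M-z_j\le u/4\}$. The size of $G$ is binomial with parameters $N-1$ and $p$, and is independent of $z_i$. A client belongs to $G$ if $M-x_j\le u/8$ and $|z_j-x_j|\le u/8$. So (7) gives $p\ge u/(16M)$.

Suppose $x_i\in W_i$ and $j\in G$. With $\alpha=\sqrt{u/\delta}\ge15$,

$$
b_j-\max W_i\ge\delta\big[(\alpha-2)^2-(\alpha/2+3)^2\big]\ge u/4 .
$$

Hence $V_*\ge B+n|G|u^2/16$. Use (8), (9) and $\mathbb E(1+|G|)^{-1}\le1/(Np)$, treating $G=\emptyset$ separately. This gives

$$
\mathbb E[(y_i(t)-x_i)^2\mid x_i]\le C\Big[\delta^2e^{-cu/\delta}+\frac{e^{-cNu}}B+\min\Big\{\frac1B,\frac1{nNu^3}\Big\}\Big].
$$

For $u<C_0\delta$ use the bound $C/B$. Integration over $u$ yields

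$$
\mathbb E(y_i(t)-x_i)^2\le C\big[B^{-3/2}+(NB)^{-1}+B^{-2/3}(nN)^{-1/3}\big].
$$

The dates $1\le t<\tau$ contribute at most $CN(\tau-1)$ to $R$, and the date $\tau$ at most $CN/B\le C$. Therefore

$$
R\le C\big[1+N(\tau-1)+NTB^{-3/2}+T/B+(NT/B)^{2/3}\big].
$$

The term $N(\tau-1)$ vanishes if $T\le N^{3/2}$ and is at most $\rho$ otherwise. By (5), $T/B\le2\sqrt T$ and

$$
NTB^{-3/2}\le C(NT/B)^{2/3}\le C\min\{T^{2/3},(NT)^{2/5}\}.
$$

Each term is thus at most $C\rho$. ∎

## 5. The critical value of a tie

A client at the top of the scale has only downward ties. To appear better by $\epsilon$, it must refuse a fraction of about $\epsilon/\lambda_c$ of its $NT$ potential ties. This pays when $\lambda<\lambda_c$, which suggests the location of the threshold.

### 5.1. Below the critical value

**Theorem 5.1.** *Let $0\le\lambda<\lambda_c$. There are $c>0$ and $T_0$ such that every segregation-free rule has $R\ge c\rho(N,T)$ for all $N\ge2$ and $T\ge T_0$. If $\lambda=0$, the bound holds for every ex post equilibrium of every rule.*

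*Proof.* Note that $T^{1/2}\le\rho\le T^{2/3}$. We may assume $R\le\rho$. Take $\Theta=[M-\ell,M]$, with

$$
(\ell,k)=\begin{cases}(M\rho^{-1/2},\ 2N\rho^{-1/2}),&T\le N^4,\\ (M/N,\ 0),&T>N^4.\end{cases}
$$

In both cases $\ell\ge M/N$ and $k+1\le3N\ell/M$.

Let $K_i$ count the clients other than $i$ with true score in $\Theta$. Then $\Pr(K_i\le k)\ge1/e$, by Markov's inequality in the first case and directly in the second. Let $\mu_i$ be the uniform law of $x_{-i}$ conditioned on $K_i\le k$. An ex post best response is a best response under $\mu_i$, so (3) applies.

Write $\tilde{\mathbb E}$ for expectation when $i$ is chosen uniformly, $x_i\sim q$ and $x_{-i}\sim\mu_i$. Given $i$, the density of $x$ relative to the uniform law is at most $(2eM/\ell)\mathbf 1\{x_i\in\Theta,K_i\le k\}$. For each $x$, this indicator is nonzero for at most $k+1$ indices. With Jensen's inequality for the time average, we obtain

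$$
\tilde{\mathbb E}L\le CR,\qquad\tilde{\mathbb E}(\bar y_i-x_i)^2\le\frac{CR}{NT\ell}. \tag{11}
$$

Next, $J_+(y_j-x_i)\le C(y_j-x_j)^2+C(x_j-x_i)_+^2$. At most $k$ clients lie above $x_i$, each within distance $\ell$. Date zero contributes at most $CN$. Hence

$$
\tilde{\mathbb E}\,\mathcal I(x_i)\le C(N+R+Tk\ell^2). \tag{12}
$$

Under $\mu_i$, the density of $x_j$ is constant on $\Theta$ and constant off $\Theta$, and the conditioning does not increase the mass of $\Theta$. The density is therefore at most $1/(M-\ell)$. Also $\int_0^M(f'(y-\theta))_+dy\le f(0)-f(M)$. Since $(f')_+$ is Lipschitz, (11) gives

$$
\tilde{\mathbb E}\Lambda(x_i)\le\frac{\lambda}{\lambda_c}\cdot\frac{N-1}{N}\cdot\frac{M}{M-\ell}+\frac CT+C\sqrt{\frac R{NT}}\le\frac\lambda{\lambda_c}+CT^{-1/6}.
$$

For $T\ge T_0$ this is bounded away from one. Average (3) over $i$ and apply the Cauchy–Schwarz inequality, (11) and (12). The result is

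$$
R\ge\frac{cNT\ell}{N+\rho+Tk\ell^2+\ell^{-2}} .
$$

If $T\le N^4$, then $\rho=\min\{T^{2/3},(NT)^{2/5}\}$. The denominator is at most $CNT\rho^{-3/2}$, so $R\ge c\rho$. If $T>N^4$, the numerator is $cMT$ and the denominator is at most $C\sqrt T$, so $R\ge c\sqrt T$. ∎

**Remark 2.** For $T\le N^3$ the theorem also holds when each type is only required to respond optimally on average over the other true scores. Take $\mu_i$ uniform, without conditioning. The expected number of clients above $x_i$ is still at most $k$. Chernoff's bound gives $\tilde{\mathbb E}L\le4R+CNT\ell^{-1}e^{-N\ell/(3M)}\le4R+C$, because $N\ell/M\ge N^{1/5}$. The rest of the proof is unchanged.

### 5.2. Above the critical value

When $\lambda>\lambda_c$, downward ties may count against a client, provided that the total effect of each tie stays below its value.

Fix $\lambda'\in(\lambda_c,\lambda)$ and put $\psi(d)=\max\{\kappa d,-\lambda'\}$ with $\kappa>0$. The function

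$$
F_\kappa(\theta)=-\frac1M\int_0^M\psi(y-\theta)f'(y-\theta)\,dy
$$

is continuous in $\theta$ and nondecreasing in $\kappa$. As $\kappa\to\infty$, it tends to infinity for $0\le\theta<M$ and to $\lambda'/\lambda_c>1$ for $\theta=M$. By compactness, we can fix $\kappa$ and $\beta>0$ with $F_\kappa\ge1+2\beta$ on $[0,M]$.

Choose $\eta\in(0,1]$ such that

$$
|\psi(d_1)f'(d_2)-\psi(d)f'(d)|\le\beta\quad\text{if }|d|\le M\text{ and }|d_1-d|,|d_2-d|\le4\eta. \tag{13}
$$

Finally, choose $\varepsilon\in(0,1/2)$ and an integer $t_0\ge2$ with

$$
\lambda'':=\lambda'\Big(\frac1{1-\varepsilon}+\frac1{\varepsilon t_0}\Big)<\lambda .
$$

**Algorithm 2.**

1. **Calibration.** Compute $z_i$ as in Algorithm 1 with $\tau=1$. Publish $y_i(t)=z_i$ for $1\le t\le t_0$.

2. **Moving window.** For $t>t_0$, put $m_t=\lceil\varepsilon t\rceil$ and
$$
\Psi_i(t,\theta)=\frac1{Nm_t}\sum_{s=t-m_t}^{t-1}\sum_{j\ne i}\psi(y_j(s)-\theta)\,[h_{ij}(s)-f(y_j(s)-\theta)].
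$$

3. **Publishing.** Set
$$
y_i(t)=\max\Big\{z_i-\eta,\ \max_{-1\le\theta\le z_i+\eta}\big(\theta+\min\{0,\Psi_i(t,\theta)\}\big)\Big\}.
$$

No window contains date zero, and $|y_i(t)-z_i|\le\eta$ for $t\ge1$.

**Theorem 5.2.** *Let $\lambda>\lambda_c$. There is a constant $a\ge1$ such that, for $T\ge2$ and $N\ge T^a$, Algorithm 2 is segregation-free and has $R\le C\log T$. Every rule has $R\ge c\log T$ under sincere play.*

*Proof.* **Incentives.** Regard $y_j(t)$ as a function of the ties of $j$ and the earlier scores of the others. Maxima and minima preserve one-sided bounds on increments, and $\Psi_j$ is uniformly Lipschitz in $\theta$. This function therefore has the following properties.

- (a) It is nondecreasing in each tie of date zero, and such a tie changes it by at most $C/N$.
- (b) Removing a tie in the window raises it by at most $\lambda'/(Nm_t)$ and changes it by at most $C/(Nm_t)$.
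- (c) Moving one score in the window by $r$ changes it by at most $C|r|/(Nm_t)$.

It has no other arguments.

Fix $x$, let client $i$ deviate, and couple this run, marked by primes, to the sincere run through the same variables $U$. Let $\tilde y_j(t)$ be the score computed from all the offers $g'_{jk}$ and the scores $y_k'$. It equals $y_j'(t)$ for $j\ne i$.

Consider first the direct effect $y_i'-\tilde y_i$. Let $t_1\le t_2$ be the first and last dates whose windows contain a given date $s$. There are at most $t_2-s\le\varepsilon t_2+1$ such dates, and $(1-\varepsilon)t_2\le s+1\le t_1$. Each of them has $m_t\ge\varepsilon t_1$. The sum of $\lambda'/m_t$ over these dates is thus at most $\lambda''$. By (a) and (b),

$$
\sum_{t=1}^T\big(y_i'(t)-\tilde y_i(t)\big)\le\frac{\lambda''D_i}N,\qquad|y_i'(t)-\tilde y_i(t)|\le\frac{CD_i}N. \tag{14}
$$

For the effect through other clients, put $\Delta(t)=\mathbb E\sum_{s\le t}\sum_j|y_j'(s)-y_j(s)|$. Given the past, $g_{jk}'(s)\ne g_{jk}(s)$ with probability at most $C|y_k'(s)-y_k(s)|$. Hence (b) and (c) give, for every $j$,

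$$
\mathbb E|\tilde y_j(t)-y_j(t)|\le\frac{C_1}{Nt}\Delta(t-1). \tag{15}
$$

Summing over $j$ and using (14),

$$
\Delta(t)\le(1+C_1/t)\Delta(t-1)+C\,\mathbb ED_i/N,\qquad\Delta(0)=0 .
$$

Thus $\Delta(T)\le CT^{C_1+1}\mathbb ED_i/N$. By (14) and (15), the deviation changes the expected payoff by at most

$$
\Big(\lambda''-\lambda+\frac{CT^{C_1+2}}N\Big)\frac{\mathbb ED_i}{NT}.
$$

This is nonpositive when $N\ge T^a$ and $a$ is large enough.

**Accuracy.** Consider the event that, for every $i$,

$$
|z_i-x_i|\le\eta\quad\text{and}\quad-\frac1N\sum_{j\ne i}\psi(x_j-x_i)f'(x_j-x_i)\ge1+\beta .
$$

By Hoeffding's inequality, it fails with probability at most $CNe^{-cN}$. On this event, $|y_j(s)-x_j|\le2\eta$ for all $s\ge1$. For $t>t_0$ and $\theta\in[x_i,x_i+2\eta]$, the mean value theorem and (13) then give

$$
\Psi_i(t,\theta)\le Z(\theta)-(\theta-x_i),
$$

with equality at $\theta=x_i$, where now

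$$
Z(\theta)=\frac1{Nm_t}\sum_{s=t-m_t}^{t-1}\sum_{j\ne i}\psi(y_j(s)-\theta)[g_{ij}(s)-f(y_j(s)-x_i)].
$$

Since $z_i-\eta\le x_i\le z_i+\eta\le x_i+2\eta$, Step 3 yields

$$
|y_i(t)-x_i|\le\sup_{[x_i,x_i+2\eta]}|Z|\le|Z(x_i)|+\int_{x_i}^{x_i+2\eta}|Z'|.
$$

Given $x$, both $Z(\theta)$ and its right derivative are sums of at most $Nm_t$ orthogonal terms bounded by $C/(Nm_t)$. The right side therefore has second moment at most $C/(Nm_t)$. The dates $t\le t_0$ are covered by (7). Altogether,

$$
R\le Ct_0+C\sum_{t\le T}\frac1{m_t}+CN^2Te^{-cN}\le C\log T .
$$

**Lower bound.** Under sincere play, the Fisher information about $x_i$ at date $t$ is at most $CNt$. Apply the van Trees inequality (Gill and Levit, 1995): the Bayes risk under $q$ is at least the reciprocal of the mean Fisher information plus $\int q'^2/q$. With $\Theta=[0,M]$, the uniform density is at least $q/2$. Hence $\mathbb E(y_i(t)-x_i)^2\ge c/(Nt)$, and summation gives $R\ge c\log T$. ∎

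## 6. Discussion and conclusion

### 6.1. Discussion

In this model the incentive to segregate comes from the scoring rule, and it can be removed without knowing how much clients value their ties. Under Algorithm 1, a tie to an underprivileged client never lowers the score of the client who keeps it.

The loss of precision is distributed unevenly. Clients near the bottom lose almost nothing, since almost all their ties point upward. For the middle class the mean squared error roughly doubles. Clients near the top have few upward ties, and (12) shows that the lender can learn more about them only by misrating others. This is the source of the polynomial rates.

The analysis assumes a known kernel, constant true scores, and ties that cannot be fabricated. Algorithm 1 also uses the horizon. The case $\lambda=\lambda_c$ remains open, as does the exact order for $\lambda>\lambda_c$ when $N<T^a$.

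### 6.2. Conclusion

When clients can refuse ties freely, the attainable precision is governed by the upward Fisher information, which by (1) is half of the total. A recursive rule reaches this precision and never rewards a refusal. When ties have value, the cumulative error needed to keep a large network intact falls from order $T^{2/3}$ to order $\log T$ as that value crosses $M/(f(0)-f(M))$.
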